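# Decorrelating More Sources than Sensors with the Relevance Vector Machine on Gaussian Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The relevance vector machine (RVM) is attractive for beamforming because its covariance estimate can behave as though the sources were uncorrelated. The existing justification requires fewer sources than sensors, vanishing noise, and the global minimum of a non-convex cost. We remove all three requirements for random Gaussian dictionaries, assuming a known noise level and sources that do not depend on the dictionary. Consider $m$ sensors, $N$ candidate locations, and $k$ sources of comparable power that carry a fixed share of the received power, with $m\le k\lesssim m^2/\log^2N$. Let $R$ be their sample correlation matrix. We prove that with high probability *every* stationary point of the RVM cost locates all but a small fraction of the sources, provided $k\|R\|\log N$ is a small multiple of $m^2$. Groups of sources may be perfectly coherent, and there may be far fewer snapshots than sensors. Unless $\|R\|\lesssim k/m$, the signal-to-noise ratio must be bounded or the sample covariance diagonally loaded. When $k/m$ is large and $N\ge k^2$, no estimator improves this threshold, or the underlying error bound, by more than a constant factor in the worst case.

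## 1. Introduction

Once the location parameter has been sampled on a grid, many source localization problems take the form

$$\mathbf y(t)=\Phi\,\mathbf x(t)+\boldsymbol\epsilon(t),\qquad t=1,\dots,n. \tag{1}$$

Here $\mathbf y(t)\in\mathbb C^m$ is a sensor snapshot, column $\phi_i$ of $\Phi\in\mathbb C^{m\times N}$ is the response to a unit source at location $i$, and $\boldsymbol\epsilon(t)$ is noise. At most $k$ coordinates of $\mathbf x(t)$ are ever active. The task is to find them and estimate their powers.

Adaptive beamformers do this poorly when the sources are correlated or $n$ is small. Wipf and Nagarajan (2007) therefore proposed replacing the sample covariance by the model covariance of the RVM (Tipping, 2001). They supported this with two results. First, with fewer sources than sensors and vanishing noise, the global minimum of the RVM cost gives the covariance that uncorrelated sources would have produced. Second, if the sample covariance already lies in the model, the cost has no spurious minima.

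These results leave open the case in which the data are noisy, the sources are correlated, and the optimizer returns an arbitrary stationary point. They also say nothing about correlated sources that outnumber the sensors. In that regime there is no signal subspace to identify, and analyses of the RVM have relied on the sources being uncorrelated.

We show that for Gaussian dictionaries decorrelation persists in this regime. Correlation and limited data enter through one number $r$, an effective count of independent snapshots. If no source dominates, every stationary point has normalized squared error $O(k\log N/r)$. The result needs a bounded signal-to-noise ratio (SNR), diagonal loading, or $r\gtrsim m$. For sources of comparable power, it allows

$$k\ \text{ up to order }\ m\sqrt{r/\log N},$$

subject to $k\lesssim m^2/\log^2N$. For large $k/m$ and $N\ge k^2$, we prove that this is the worst-case limit for any method.

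Section 2 defines the ideal covariance and the effective number of snapshots, and Section 3 describes the stationary points of the RVM. Section 4 gives the main theorem, its consequence for localization, and the lower bound. Section 5 discusses related work and limitations. The main theorem is proved in the Appendix.

## 2. Correlation and the Ideal Beamformer

Collect the snapshots as $Y=\Phi X+\sigma Z$, where $Z$ has independent $\mathcal{CN}(0,1)$ entries and $\sigma\ge0$ is known. Choose $\lambda>0$ with $\lambda\ge\sigma^2$, and set

$$S=\tfrac1nYY^H+(\lambda-\sigma^2)I. \tag{2}$$

For $\lambda=\sigma^2$ this is the ordinary sample covariance. A larger $\lambda$ gives diagonal loading.

Let $P=\frac1nXX^H$. Its diagonal $\gamma^*$ lists the source powers. With $\Gamma^*=\operatorname{diag}(\gamma^*)$, the matrix $Q=P-\Gamma^*$ contains the cross-correlations. The minimum variance filter for location $i$ is proportional to $S^{-1}\phi_i$. Following Wipf and Nagarajan, the ideal beamformer uses instead

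$$S_*=\lambda I+\Phi\Gamma^*\Phi^H, \tag{3}$$

from which $Q$ has been deleted. We write $p=\lambda+\operatorname{tr}P$ for the mean power per sensor.

If $k$ independent Gaussian sources, each with power of order $p/k$, are observed for $r$ snapshots, then $\|Q\|$ has order

$$p\,\max\{1/r,\ 1/\sqrt{kr}\}. \tag{4}$$

We use (4) as a yardstick for arbitrary sources. When it bounds $\|Q\|$ up to a constant, we regard the data as containing $r$ effective snapshots, however large $n$ may be.

## 3. Stationary Points of the Relevance Vector Machine

The RVM minimizes, over $\gamma\ge0$,

$$\mathcal L(\gamma)=\log|\Sigma|+\operatorname{tr}(S\Sigma^{-1}),\qquad \Sigma=\Sigma(\gamma)=\lambda I+\Phi\operatorname{diag}(\gamma)\Phi^H. \tag{5}$$

Put $W=\Sigma^{-1}$, $a_i=\phi_i^HWSW\phi_i$ and $b_i=\phi_i^HW\phi_i$. Then $\partial\mathcal L/\partial\gamma_i=b_i-a_i$, and $\gamma_ib_i\le1$. We call $\gamma$ *stationary* if

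$$a_i\le b_i\ \text{ for all }i,\qquad a_i=b_i\ \text{ whenever }\gamma_i>0. \tag{6}$$

Every local minimum is stationary. No sparsity constraint or upper bound is placed on $\gamma$.

Take any reference $\gamma^\circ\ge0$, and write $\Sigma^\circ=\Sigma(\gamma^\circ)$, $W^\circ=(\Sigma^\circ)^{-1}$, $\Delta=\Sigma-\Sigma^\circ$ and $U=W-W^\circ$. By (6), $\sum_i(\gamma_i-\gamma_i^\circ)(a_i-b_i)\ge0$, that is,

$$\operatorname{tr}(W\Delta WS)\ge\operatorname{tr}(W\Delta). \tag{7}$$

Also $W\Delta W=-U-U\Sigma^\circ U$ and $\operatorname{tr}(W\Delta)=-\operatorname{tr}(U\Sigma^\circ)$. Hence, with $\langle A,B\rangle=\operatorname{tr}(AB)$, every Hermitian $S'$ satisfies

$$\operatorname{tr}(W\Delta WS')-\operatorname{tr}(W\Delta)=-\operatorname{tr}(U\Sigma^\circ US')-\langle U,S'-\Sigma^\circ\rangle. \tag{8}$$

If $S=\Sigma^\circ$, then (7) and (8) force $U=0$, which is the unimodality theorem of Wipf and Nagarajan. The difficulty here is that $S$ can be far from $S_*$. It may even have rank much smaller than $m$.

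## 4. Analysis

### 4.1. Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ for the operator, Frobenius and trace norms. Fix $\kappa\ge2$. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive constants that depend only on $\kappa$. We use three assumptions.

* **(A1)** $\Phi$ has independent $\mathcal{CN}(0,1)$ entries and is independent of $Z$. The matrix $X$ is fixed and has at most $k$ nonzero rows. Moreover $m\le k<N$ and $k\log^2N\le cm^2$.
* **(A2)** No source dominates: $\max_i\gamma_i^*\le\kappa p/m$.
* **(A3)** $r\le n$ and $\|Q\|\le\kappa p\max\{1/r,1/\sqrt{kr}\}$.

Random sources independent of $(\Phi,Z)$ are covered by conditioning. We measure errors in the powers by

$$\varrho(\gamma,\gamma^*)^2=\sum_i\min\{1,\ m^2(\gamma_i-\gamma_i^*)^2/p^2\}. \tag{9}$$

Under (A2), clipping $\gamma$ at $\kappa p/m$ gives an ordinary squared error of at most $\kappa^2p^2\varrho^2/m^2$.

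### 4.2. Accuracy of Every Stationary Point

**Theorem 1.** *Assume (A1)–(A3), $r\ge C(k/m)\log N$, and one of the following:*

*(a) $\lambda\ge p/\kappa$;*

*(b) $r\ge Cm$ and $\max_i\gamma_i^*\le cp/m$.*

*Then, with probability at least $1-1/N$, every stationary point of (5) satisfies*

$$p^2\,\|\Sigma^{-1}-S_*^{-1}\|_F^2+\varrho(\gamma,\gamma^*)^2\le\frac{Ck\log N}{r}. \tag{10}$$

The proof is in the Appendix. The first term in (10) compares the RVM filters with the ideal ones, and the second controls the power map.

Condition (a) holds without loading at bounded SNR, and loading can arrange it at any SNR. Condition (b) allows arbitrarily small noise without loading. The bound tends to zero as $r\to\infty$, so interference among the sources leaves no error floor.

**Corollary 1.** *Assume (A1), with exactly $k$ sources whose powers lie in $[p/(\kappa k),\,\kappa p/k]$. Let $R$ be their $k\times k$ sample correlation matrix. Suppose that $\lambda\ge p/\kappa$ or $\|R\|\le ck/m$. If $0<\varepsilon\le1$ and*

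$$k\,\|R\|\log N\le c\,\varepsilon\,m^2, \tag{11}$$

*then the following holds with probability at least $1-1/N$. At every stationary point, the set $\{i:\gamma_i>p/(2\kappa k)\}$ differs from the set of true locations in at most $\varepsilon k$ elements.*

*Proof:* Take $r=k/\|R\|$. Since $R$ has trace $k$ and rank at most $n$, we have $r\le n$. Also $\|Q\|\le(\kappa p/k)\|R-I\|\le\kappa p/r$. Condition (11) gives $r\ge C(k/m)\log N$, and $\|R\|\le ck/m$ implies (b). So Theorem 1 applies. Each misclassified location contributes at least $m^2/(4\kappa^2k^2)$ to (9). Their number is therefore at most $Ck^2\|R\|\log N/m^2\le\varepsilon k$. ∎

Two special cases illustrate (11), both under the hypotheses of the corollary.

*Multipath.* Suppose the sources form mutually uncorrelated groups of size $g$, with perfect coherence inside each group. Then $\|R\|=g$, and (11) permits $k$ of order $m^2/(g\log N)$.

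*Limited data.* For independent Gaussian sources and $n\ge C\log N$, we have $\|R\|\le C(1+k/n)$ with high probability. For fixed $\varepsilon$, order $(k/m)^2\log N$ snapshots then suffice. If $k$ is a constant multiple of $m$, this is only $O(\log N)$ snapshots.

### 4.3. A Limit for All Estimators

**Theorem 2.** *There are absolute constants $c,C,\kappa$ with the following property. Let $\Phi$ and the dimensions be as in (A1), with $k$ even, $k\ge Cm$ and $N\ge k^2$. Let $\lambda\le1$, and let $r$ be an integer with $C\log N\le r\le n$. For every estimator $\hat\gamma(\Phi,Y)$ there is an $X$ satisfying (A1)–(A3), with $1/4\le p\le3$, such that with probability at least $1/4$,*

$$\varrho(\hat\gamma,\gamma^*)^2\ge c\min\{k\log N/r,\ m^2/k\}.$$

*If also $r\le c(k/m)^2\log N$, then every rule for selecting locations makes at least $k/4$ errors, with probability at least $1/4$, for some such $X$ having $k$ powers in $[1/(2k),2/k]$ and $\|R\|\le Ck/r$.*

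*Proof:* Fix a set $T_0$ of $k/2$ locations. The Gilbert–Varshamov bound gives at least $\exp(ck\log N)$ sets $T_a$ of size $k/2$, disjoint from $T_0$, with $|T_a\triangle T_b|\ge k/2$ for $a\ne b$. Put

$$\theta^2=\min\{1,\ c'k^2\log N/(m^2r)\}$$

for a small absolute constant $c'$. Let $g^a$ equal $1/k$ on $T_0$, $\theta/k$ on $T_a$, and zero elsewhere. Draw $a$ uniformly. Draw $X_0\in\mathbb C^{N\times r}$ with independent $\mathcal{CN}(0,g_i^a)$ entries in row $i$, and set $X=\sqrt{n/r}\,[X_0,\ 0]$.

The data can be simulated from $(\Phi,\Phi X_0)$. Given $\Phi$, the columns of $\Phi X_0$ are independent with covariance $C_a=\Phi\operatorname{diag}(g^a)\Phi^H$. With probability at least $0.99$, the columns in $T_0$ alone ensure $C_a\succeq cI$ for all $a$. Condition on such columns. The Kullback–Leibler divergence per snapshot is at most its symmetrization,

$$\operatorname{tr}[C_a^{-1}(C_a-C_b)C_b^{-1}(C_a-C_b)]\le C\|C_a-C_b\|_F^2.$$

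The entries of $g^a-g^b$ sum to zero, so

$$\mathbb E\|C_a-C_b\|_F^2=m^2\|g^a-g^b\|_2^2\le m^2\theta^2/k.$$

The total divergence is thus at most $Cc'k\log N$. By Fano's inequality, any guess of $a$ is wrong with conditional probability at least $1/2$.

Use the metric (9) with $p=1$, which changes it only by constant factors. The vectors $g^a$ are separated by $d_0=m\theta/\sqrt{2k}$, whereas $\mathbb E\varrho(\gamma^*,g^a)^2\le m^2/(kr)$. Since $\theta^2r$ is large, $\varrho(\gamma^*,g^a)\le d_0/4$ with probability at least $0.99$.

With probability at least $0.99$, standard sample covariance bounds also put each $\gamma_i^*$ within a factor of two of $g_i^a$ and give $\|Q\|\le(C/k)(\sqrt{k/r}+k/r)$. Such an $X$ satisfies (A1)–(A3), with $1/4\le p\le3$.

On these events, an estimate at distance less than $d_0/4$ from $\gamma^*$ identifies $a$. So does a set of locations with fewer than $k/4$ errors. In the second claim $\theta=1$ and $r\le k$, which gives the stated bounds on the powers and on $\|R\|$. Averaging over $X$ completes the proof. ∎

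Thus (10) is minimax optimal whenever it improves on the trivial error $m^2/k$. Taking $r$ of order $(k/m)^2\log N$ shows that (11) is sharp up to a constant. The lower bound holds even without sensor noise.

## 5. Discussion

For Gaussian dictionaries and under the stated assumptions, neither correlation nor local minima prevent the RVM from attaining the best possible worst-case accuracy.

That covariance information can identify order $m^2$ *uncorrelated* sources is well known (Pal & Vaidyanathan, 2015). Balkan et al. (2014) showed that the RVM can recover more sources than sensors when their time courses are exactly orthogonal. Khanna and Murthy (2022) obtained finite-sample guarantees for the global optimum of a constrained version with independent Gaussian sources.

The closest work is Fengler et al. (2021), on activity detection in wireless networks. They reach order $m^2$ independent sources, up to logarithms, using nonnegative least squares or an exhaustive constrained likelihood search. They conjecture the same scaling for local minimization of (5). Theorem 1 establishes that scaling at every stationary point, for Gaussian dictionaries and under our power assumptions. The guarantee concerns estimation error and partial localization, not exact support recovery. It also covers correlated sources and $n\ll m$.

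Ramesh et al. (2021) found the $(k/m)^2$ snapshot law for independent sources measured with a fresh dictionary at each time, where a simple thresholding rule attains it. Theorem 2 is a Fano argument of the same kind. We do not suggest that only the RVM can reach this rate. Dasarathy et al. (2015) recover correlated source covariances by convex programming, but require entrywise sparsity, which (A3) does not impose. Pote and Rao (2023) interpret the RVM fit to correlated sources as a Kullback–Leibler projection.

Existing results on the likelihood surface of linear covariance models need $S$ to be close to the model, and in particular nonsingular (Zwiernik et al., 2017; Busbib & Wiesel, 2025). Testing stationarity in the direction of the truth, as in (7), is a standard device (Loh & Wainwright, 2015). The new steps here are Lemmas 1 and 2 and the use of stationarity to sparsify $\gamma$. Together they handle a singular $S$ whose fluctuations depend on the dictionary itself.

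Several cases remain open: physical array manifolds, dominant sources, and unloaded data at unbounded SNR when $r\ll m$. We also make no claim about the time needed to reach a stationary point; see Ollila et al. (2026) for recent algorithms. Finally, when $k\gg m$ even the ideal filters cannot isolate individual time courses. What is recovered is the map of source locations and powers.

## Appendix: Proof of Theorem 1

### A.1. Conventions and Properties of the Dictionary

Under (a), rescale so that $\lambda=1$. If (a) fails, rescale so that $p=2$, in which case $\lambda<1$. In both cases

$$\sigma^2\le\lambda\le1,\qquad \operatorname{tr}P\le C,\qquad \max_i\gamma_i^*\le C/m,\qquad \|Q\|_F^2\le C/r. \tag{12}$$

For the last bound, use $\|Q\|_F^2\le2\|Q\|\operatorname{tr}P$ when $r\le k$, and $\|Q\|_F^2\le k\|Q\|^2$ otherwise.

By (A1), $m\ge c^{-1}\log^2N$, so $m$ and $N$ are large. We write *w.h.p.* for probability at least $1-CN^{-3}$. Only $O(N)$ such events will be intersected. Let $T$ be the support of $\gamma^*$, and let $\mathcal A(v)=\Phi\operatorname{diag}(v)\Phi^H$.

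We use two standard facts about a matrix $G$ with $m$ rows and independent $\mathcal{CN}(0,1)$ entries (Vershynin, 2018). First, the Hanson–Wright inequality and a net argument give, for fixed Hermitian $M$ and w.h.p.,

$$\|GMG^H-(\operatorname{tr}M)I\|\le C(\sqrt m\,\|M\|_F+m\|M\|). \tag{13}$$

Second, by Gaussian isoperimetry, $G$ lies within Frobenius distance $\sqrt x$ of any given closed set of probability at least $1/2$, except with probability $e^{-x}$.

The following properties hold w.h.p., for some $B=B(\kappa)\ge1$.

* **(D1)** For all $i$, we have $0.9m\le\|\phi_i\|^2\le1.1m$, $\|\phi_i\|_4^4\le Cm$, and $S_*-\gamma_i^*\phi_i\phi_i^H\succeq I$. Also $I+\mathcal A(\gamma^*)\preceq BI$.
* **(D2)** Every submatrix of $\ell$ columns of $\Phi$ is the sum of a matrix with squared operator norm at most $C(m+\ell)$ and a matrix with squared Frobenius norm at most $C\ell\log N$.
* **(D3)** Let $s=\lfloor c_0m^2/\log^2N\rfloor\ge k$, where $c_0$ is absolute. For every $s$-sparse $v\in\mathbb R^N$, the off-diagonal part of $\mathcal A(v)$ has Frobenius norm between $\frac m2\|v\|_2$ and $2m\|v\|_2$.

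Property (D1) follows from norm concentration and (13). If (a) fails, its matrix lower bound uses (b), which gives $\|S_*-2I\|\le1/2$ and $\gamma_i^*\|\phi_i\|^2\le1/2$. For (D2), apply isoperimetry to an operator norm ball with $x=5\ell\log N$, and take a union bound.

For (D3) we follow Fengler et al. (2021) in using a theorem of Adamczak et al. (2011). Consider $M$ independent centered vectors $\xi_i\in\mathbb R^d$ whose unit marginals have subexponential norms bounded by an absolute constant, and let $s\le\min(d,M)$. The matrix with columns $\xi_i/\sqrt d$ has restricted isometry constant of order $s$ at most

$$\tfrac14+C\sqrt{s/d}\,\log(eM\sqrt d/s^{3/2}),$$

except with probability $Ce^{-c\sqrt s}+2\Pr(\max_i|\,\|\xi_i\|^2/d-1|\ge1/4)$. Take $d=m(m-1)$, and let $\xi_i$ be the off-diagonal part of $\phi_i\phi_i^H$. Hanson–Wright bounds the marginals, and (D1) controls $\|\xi_i\|^2=\|\phi_i\|^4-\|\phi_i\|_4^4$. If $N<s$, first append independent columns.

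Split any $v\in\mathbb R^N$ into blocks of size $s$ in order of decreasing magnitude. The Euclidean norms of all blocks but the first sum to at most $\|v\|_1/\sqrt s$. So (D3) gives

$$m\|v\|_2\le2\|\mathcal A(v)\|_F+C\|v\|_1\log N. \tag{14}$$

### A.2. The Inverse Covariance Controls the Powers

**Lemma 1.** *Assume (D1)–(D3). Let $\gamma\ge0$ and $0\le\gamma^\circ\le\gamma^*$, and use the notation of Section 3 with $\lambda$ replaced by $1$. Put $\delta=\gamma-\gamma^\circ$ and $u=\|U\|_F$. Then*

$$t:=\sum_i|\delta_i|\,b_i\le C\sqrt k\,u.$$

*There is also a constant $c_1>0$ such that, if $u^2\le c_1m$, the following holds. For some set $\Omega$ with $|\Omega|\le Cu^2$, the vector $\bar\delta$ obtained by setting $\delta$ to zero on $\Omega$ satisfies*

$$m\|\bar\delta\|_2\le Cu,\qquad m\|\bar\delta\|_1\le C\sqrt k\,u,\qquad \|\mathcal A(\bar\delta)\|_F\le Cu.$$

*Proof:* We have $\|U\|\le1$, so $u\le\sqrt m$. Also $t\le\operatorname{tr}(W\Sigma)+\operatorname{tr}(W\Sigma^\circ)\le(1+B)m$. This settles the case $u^2>c_1m$.

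Suppose $u^2\le c_1m$, and let $\Omega=\{i:b_i<m/(4B)\}$. For $i\in\Omega$ we have $-\phi_i^HU\phi_i\ge m/(4B)$. Sum this over any $\ell\le m$ elements of $\Omega$. Bounding off-diagonal entries by (D3) and diagonal entries by (D1) gives

$$\ell m/(4B)\le u\,(2m\sqrt\ell+C\ell\sqrt m)\le Cum\sqrt\ell.$$

Thus $\min(|\Omega|,m)\le Cu^2$, and so $|\Omega|\le Cu^2$ when $c_1$ is small. Outside $\Omega$ we have $\gamma_i\le1/b_i\le4B/m$. Hence

$$\|\bar\delta\|_\infty\le C/m,\qquad \|\bar\delta\|_1\le4Bt/m\le C.$$

Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at most $2B$. On the complementary subspace the quadratic form of $-U$ is at least $1/(2B)$, so that subspace has dimension at most $4B^2u^2$. Since $\Delta=-\Sigma U\Sigma^\circ$, we have $\|\Pi\Delta\|_F\le2B^2u$. Therefore $\mathcal A(\bar\delta)$ is within Frobenius distance $Cu$ of a matrix of rank at most $Cu^2$.

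Next write $|\bar\delta|$ as the integral of the indicators of its level sets, and apply (D2) to each level set. This yields

$$\pm\mathcal A(\bar\delta)\preceq\mathcal A(|\bar\delta|)\preceq CI+M,\qquad M\succeq0,\quad \operatorname{tr}M\le C\|\bar\delta\|_1\log N.$$

The $j$ largest singular values of $\mathcal A(\bar\delta)$ consequently have Euclidean norm at most $C\sqrt j+2\operatorname{tr}M$. Combining this with the low-rank approximation and (14), we obtain

$$\|\mathcal A(\bar\delta)\|_F+m\|\bar\delta\|_2\le Cu+Ct\log N/m. \tag{15}$$

Finally, $\sum_i\delta_ib_i=-\operatorname{tr}(U\Sigma^\circ)\le B\sqrt m\,u$. The negative entries of $\delta$ lie in $T$ and have magnitude at most $C/m$. So

$$t\le B\sqrt m\,u+C|\Omega|+Cm\sqrt k\,\|\bar\delta\|_2\le C\sqrt k\,u+Ct\sqrt k\log N/m.$$

By (A1), the last term is at most $t/2$. This bounds $t$, and (15) gives the remaining claims. ∎

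### A.3. The Case $r\ge C_1m$

Here $C_1$ is a large constant. Put $E=S-S_*$ and $W_*=S_*^{-1}$. Then $E=GMG^H-(\operatorname{tr}M)I$, where

$$G=[\Phi,\ Z],\qquad M=\begin{pmatrix}Q&\sigma X/n\\ \sigma X^H/n&\sigma^2I/n\end{pmatrix}.$$

By (A3) and (12), $\|M\|_F\le C/\sqrt r$ and $\|M\|\le C/\sqrt{mr}$. Thus (13) gives $\|E\|\le C\sqrt{m/r}$ w.h.p. We claim that for each $i$, w.h.p.,

$$|\phi_i^HW_*EW_*\phi_i|\le Cm\sqrt{\log N/r}. \tag{16}$$

Let $W_i$ and $E_i$ denote $W_*$ and $E$ with source $i$ deleted. Both are independent of $\phi_i$. As above, w.h.p. $\|W_i\|\le1$ and $\|E_i\|\le C\sqrt{m/r}$. We have $W_*\phi_i=\alpha W_i\phi_i$ with $0<\alpha\le1$, and

$$E=E_i+\phi_i\psi^H+\psi\phi_i^H,$$

where $\psi=GMe_i$. Since $M_{ii}=0$, the vector $\psi$ is independent of $\phi_i$. Moreover $\|\psi\|^2\le Cm\|M\|^2\le C/r$ w.h.p. A Gaussian tail bound in $\phi_i$ shows that the terms containing $\psi$ obey (16). By Hanson–Wright, so does $\phi_i^HW_iE_iW_i\phi_i-\langle W_i^2,E_i\rangle$.

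It remains to bound $\langle W_i^2,E_i\rangle$. Given $\Phi$, its terms involving $Z$ are w.h.p. $O(\sqrt{m\log N/n})$, by Gaussian and Bernstein tail bounds. The remaining term is $\sum_{j,l\ne i}Q_{jl}\,\phi_l^HW_i^2\phi_j$.

Multiply the columns of $\Phi$ by independent random signs. This preserves their law and leaves $W_i$ unchanged, so the sum becomes a centered quadratic form in the signs. Its coefficient matrix has Frobenius norm at most $2m\|Q\|_F$. By Schur's bound for Hadamard products, its operator norm is at most $2m\|Q\|$. Hanson–Wright now proves (16).

Let $\gamma$ be stationary. Take $\gamma^\circ=\gamma^*$ and $u=\|U\|_F$. For large $C_1$ we have $S\succeq I/2$, so (7) and (8) give

$$u^2/2\le|\langle U,E\rangle|.$$

In particular, $u^2\le4m\|E\|^2\le c_1m$. Replacing $\lambda$ by $1$ turns $U$ into

$$[(I+\mathcal A(\gamma))^{-1}\Sigma]\ U\ [S_*(I+\mathcal A(\gamma^*))^{-1}],$$

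which does not increase its Frobenius norm. The second part of Lemma 1 therefore holds with the present $u$.

Set $\bar\Delta=\mathcal A(\bar\delta)$ and $V=U+W_*\bar\Delta W_*$. Then $\|V\|_F\le Cu$. From $U=-W\Delta W_*$,

$$V=-U\bar\Delta W_*-W(\Delta-\bar\Delta)W_*.$$

Let $\Pi$ project onto the range of the last term, whose rank is at most $|\Omega|$. Then

$$\|\Pi V\|_{\rm tr}\le\sqrt{|\Omega|}\,\|V\|_F\le Cu^2,\qquad \|(I-\Pi)V\|_{\rm tr}\le u\|\bar\Delta\|_F\le Cu^2.$$

Together with (16), this gives

$$u^2/2\le Cm\|\bar\delta\|_1\sqrt{\log N/r}+C\|E\|u^2\le Cu\sqrt{k\log N/r}+u^2/4.$$

Hence $u^2\le Ck\log N/r$. Since $\varrho^2\le|\Omega|+m^2\|\bar\delta\|_2^2\le Cu^2$, the bound (10) follows.

### A.4. Concentration When $r<C_1m$

Now (a) must hold, so $\lambda=1$. Also $\|P\|\le C/r$. For $L\subseteq T$, let $\gamma^\circ$ equal $\gamma^*$ on $L$ and zero elsewhere. Retaining only the sources in $L$, define

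$$Y_L=\big[(\Phi_LX_L+\sigma Z)/\sqrt n,\ \ \sqrt{1-\sigma^2}\,I\big],\qquad S_L=Y_LY_L^H,\qquad E=S_L-\Sigma^\circ.$$

For $\gamma\ge0$, put

$$u=\|U\|_F,\qquad q=\|UY_L\|_F,\qquad w=\min\{m\|(\gamma-\gamma^*)_L\|_2,\ \sqrt m\}.$$

Fix $K=3072B^5$. Call the pair $(L,\gamma)$ *admissible* if $\gamma_j\le K/m$ for all $j\in L$.

**Lemma 2.** *For a fixed admissible pair and $x\ge m$, with probability at least $1-e^{-x}$,*

$$u\le q+\omega,\qquad |\langle U,E\rangle|\le\omega(u+w+\omega), \tag{17}$$

*where $\omega=C\sqrt{x/r}$.*

*Proof:* Condition on the columns outside $L$. Write $A=\Phi_L$, $\Gamma=\operatorname{diag}(\gamma_L)$, $\Gamma^\circ=\operatorname{diag}(\gamma_L^*)$ and $F=WA(\Gamma-\Gamma^\circ)$. For every $A$,

$$\|W^{1/2}A\Gamma\|+\|(W^\circ)^{1/2}A\Gamma^\circ\|\le C/\sqrt m. \tag{18}$$

Call $(A,Z)$ *typical* if:

1. $\|\Sigma^\circ\|\le B$, $\|S_L\|\le Cm/r$, and every column of $A$ has squared norm at most $2m$;
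2. $|\langle U,E\rangle|+|\langle U^2,E\rangle|\le Cu$ and $\|Y_L^HF\|_F\le C\|F\|_F$.

The first condition holds w.h.p. by (13) and norm concentration. For the second, condition on $A$ up to the signs of its columns. This fixes $U$, $\Sigma^\circ$ and $FF^H$, and makes $\Sigma^\circ$ the mean of $S_L$. Suppose $\|\Sigma^\circ\|\le B$ and $V$ is a fixed Hermitian matrix. The part of $\langle V,E\rangle$ that does not involve $Z$ has second moment at most

$$2\sum_{j,l\in L}\gamma_j^*\gamma_l^*|\phi_l^HV\phi_j|^2\le2B^2\|V\|_F^2,$$

because $|P_{jl}|^2\le\gamma_j^*\gamma_l^*$. The parts involving $Z$ have second moment at most $C\|V\|_F^2/n$. By Markov's inequality, the typical set has probability at least $1/2$.

At a typical point, $q^2=\langle U^2,\Sigma^\circ+E\rangle$ gives $u\le q+C$ and $q\le C(u+1)$. Also $\|A\Gamma^\circ\|\le C/\sqrt m$. Using the column norms and (18), we get $\|F\|_F\le Cw/\sqrt m$. For any matrix $M$,

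$$\|EM\|_F\le C\sqrt{m/r}\,(\|Y_L^HM\|_F+\|M\|_F).$$

Consequently the matrix

$$\Psi=WEWA\Gamma-W^\circ EW^\circ A\Gamma^\circ=WEF+(UEW+W^\circ EU)A\Gamma^\circ$$

satisf$$\|\Psi\|_F\le C(u+w+1)/\sqrt r. \tag{19}$$

By isoperimetry, except with probability $e^{-x}$, the actual $(A,Z)$ is within distance $\sqrt x$ of a typical point. Mark quantities at that point with tildes. Put $D=A-\tilde A$ and $\omega_0=\sqrt{x/r}$, and note that $1\le\sqrt{x/m}\le C\omega_0$.

We have $\|Y_L-\tilde Y_L\|_F\le C\omega_0$. Since $\Sigma-\tilde\Sigma=A\Gamma D^H+D\Gamma\tilde A^H$, (18) gives

$$\|W^{1/2}(\Sigma-\tilde\Sigma)\tilde W\|_F\le C\sqrt{x/m}. \tag{20}$$

The same holds for $W^\circ$. Hence $\|U-\tilde U\|_F\le C\sqrt{x/m}$. As $\|\tilde Y_L\|\le C\sqrt{m/r}$, the differences $|u-\tilde u|$ and $|q-\tilde q|$ are at most $C\omega_0$. This proves the first inequality in (17). It also gives $\|U\tilde Y_L\|_F\le C(u+\omega_0)$.

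For the second inequality, write

$$\langle U,E\rangle=\langle\tilde U,\tilde E\rangle+\langle U,E-\tilde E\rangle+\langle U-\tilde U,\tilde E\rangle.$$

The first term has magnitude at most $C\tilde u$. Expanding $S_L-\tilde S_L$ and $\Sigma^\circ-\tilde\Sigma^\circ$ bounds the magnitude of the second by

$$C\omega_0\|U\tilde Y_L\|_F+C\omega_0^2+2u\|\tilde A\Gamma^\circ\|\sqrt x+Cx/m\le C\omega_0(u+\omega_0).$$

For the third term, use

$$W-\tilde W=-\tilde W(\tilde A\Gamma D^H+D\Gamma\tilde A^H)\tilde W-\tilde WD\Gamma D^H\tilde W+\tilde W(\Sigma-\tilde\Sigma)W(\Sigma-\tilde\Sigma)\tilde W,$$

and the corresponding identity for $W^\circ$. The terms linear in $D$ contribute $-2\operatorname{Re}\operatorname{tr}(D^H\tilde\Psi)$, whose magnitude is at most $C\omega_0(u+w+\omega_0)$ by (19). The other terms have trace norm at most $Cx/m$, by (20) and admissibility. Since $\|\tilde E\|\le Cm/r$, they contribute at most $C\omega_0^2$. ∎

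We next make the lemma uniform. W.h.p., inequalities (17) hold simultaneously for all admissible pairs with $\|\gamma\|_\infty\le N^{3m}$, with

$$\omega^2=C(k+\|\gamma\|_0)\log N/r. \tag{21}$$

To see this, round each entry down to the grid consisting of zero and the numbers $N^{-10}(1+N^{-10})^j\le N^{3m}$, $j\ge0$. The grid has at most $N^{13}$ points. There are at most $2^kN^{14\ell}$ rounded pairs with $\ell$ nonzero entries, so a union bound applies with $x=20(k+\ell)\log N$.

Rounding changes $W$ by at most $N^{-7}$ in operator norm. Moreover, w.h.p. $\operatorname{tr}S_L\le CN^2$ for all $L$, by (D1) and $\|Z\|_F^2\le2mn$. The resulting changes in $u$, $q$, $w$ and $\langle U,E\rangle$ are $O(N^{-4})$, and are absorbed by $\omega$.

### A.5. Completion of the Case $r<C_1m$

W.h.p., $\operatorname{tr}S\le Cm$. W.h.p., also, every $m$ columns of $\Phi$ have squared least singular value at least $\tau=N^{-m-4}$. This follows from a union bound, since for one such submatrix the probability of failure is at most $m\tau$ (Edelman, 1988). Fix any stationary $\gamma$.

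*Step 1: a crude upper bound.* Order the entries so that $\gamma_1\ge\gamma_2\ge\cdots$, and suppose $\gamma_1>0$. The filter $f=W\phi_1/b_1$ minimizes $f^H(\Sigma-\gamma_1\phi_1\phi_1^H)f$ subject to $f^H\phi_1=1$. Compare it with the unit-gain filter orthogonal to $\phi_2,\dots,\phi_m$. This gives

$$(1+\tau\gamma_{m+1})\|f\|^2\le(1+2mN\gamma_{m+1})/\tau,$$

so $\|f\|^2\le2mN/\tau^2$. By (6),

$$\gamma_1\le1/b_1=f^HSf\le N^{2m+12}.$$

*Step 2: removing overestimated sources.* Let $J=\{j\in T:\gamma_j>K/m\}$ and $L=T\setminus J$. The pair $(L,\gamma)$ is admissible, and we use the notation of A.4 for it. Put

$$M_J=\sum_{j\in J}\gamma_j^*\phi_j\phi_j^H,\qquad \mu=m\sum_{j\in J}\gamma_j^*.$$

Then $\langle W^\circ,M_J\rangle\ge\mu/(2B)$ and $\langle W,M_J\rangle\le\mu/K$. Also $\|M_J\|_F^2\le2B\mu$. Therefore $\mu/(4B)\le u\sqrt{2B\mu}$, which gives $\mu\le32B^3u^2$.

Let $Y_J=[\Phi_JX_J/\sqrt n,\ 0]$, so that $S=(Y_L+Y_J)(Y_L+Y_J)^H$. Because $\Phi_J\Phi_J^H\preceq(m/K)\Sigma$,

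$$e^2:=\|W^{1/2}Y_J\|_F^2\le\mu/K\le u^2/(96B^2).$$

We have $W\Delta W=-W\Sigma^\circ U$ and $W\Delta W\preceq W$. It follows that

$$\operatorname{tr}(W\Delta WS)\le\operatorname{tr}(W\Delta WS_L)+2Beq+e^2.$$

Combine this with (7), and with (8) for $S'=S_L$. The result is $q^2\le|\langle U,E\rangle|+2Beq+e^2$, and hence

$$q^2\le2|\langle U,E\rangle|+u^2/16. \tag{22}$$

*Step 3: sparsification.* Assume $u>0$, and put $M=S_L+\Sigma^\circ\succeq I$. We construct a possibly random $\gamma'\ge0$ that agrees with $\gamma$ on $L$, has $\|\gamma'\|_\infty\le N^{3m}$, and satisfies

$$\mathbb E\|\gamma'\|_0\le Ck,\qquad \mathbb E\langle(W'-W)^2,M\rangle\le u^2/64,\qquad |\langle\mathbb EW'-W,E\rangle|\le u^2/64. \tag{23}$$

Here $W'=\Sigma(\gamma')^{-1}$, and expectations concern only this construction. Let $\theta$ be a small constant. Note that $M\preceq2S+2Y_JY_J^H+BI$.

Suppose first that $u^2>c_1m$. We use spectral sparsification (Batson et al., 2012; de Carli Silva et al., 2016). It states that any sum of positive semidefinite $m\times m$ matrices can be reweighted, with $O(m/\theta^2)$ nonzero nonnegative weights, to lie between the original sum and $1+\theta$ times that sum. The complex case follows by real embedding.

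Apply this to the terms $\gamma_i\phi_i\phi_i^H$ with $i\notin L$. Then $0\preceq W-W'\preceq\theta W$, and $(W-W')^2\preceq W-W'$. Since $\langle W,M\rangle\le Cm\le Cu^2$, (23) follows for small $\theta$. Comparing traces and using Step 1 gives $\|\gamma'\|_\infty\le N^{3m}$.

Suppose instead that $u^2\le c_1m$. Here we use Maurey's empirical method. Take $\Omega$ from Lemma 1 and set $h=\theta u/(m\sqrt k)$. Independently for each $i\notin L\cup\Omega$ with $\gamma_i<h$, let $\gamma_i'=h$ with probability $\gamma_i/h$, and $\gamma_i'=0$ otherwise. Leave all other entries unchanged. Then $\mathbb E\gamma'=\gamma$ and

$$\mathbb E\|\gamma'\|_0\le k+|\Omega|+\|\bar\delta\|_1/h\le Ck/\theta.$$

Let $\Xi=\mathbb E[W(\Sigma'-\Sigma)^2W]$. The resolvent identity and $W'\preceq I$ show that both $\mathbb EW'-W$ and $\mathbb E(W'-W)^2$ lie between $0$ and $\Xi$. Stationarity and Lemma 1 give

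$$\langle\Xi,M\rangle\le2mh\sum_{i\notin L}\gamma_i\,\phi_i^HWMW\phi_i\le2mh\,\big[(2+B)t+2e^2\big]\le C\theta u^2.$$

This proves (23) for small $\theta$.

*Step 4: conclusion.* Apply (17), with (21), to every realization of $\gamma'$, and take expectations. Write $\bar\omega^2=\mathbb E\omega^2\le Ck\log N/r$. By (23) and Cauchy–Schwarz,

$$\tfrac34u\le q+\bar\omega,\qquad |\langle U,E\rangle|\le\bar\omega(2u+w+\bar\omega)+u^2/64.$$

Moreover $w\le Cu$. This is immediate if $u^2>c_1m$. Otherwise it follows from $w^2\le m^2\|\bar\delta\|_2^2+C|\Omega|$. Substituting into (22),

$$\tfrac9{16}u^2\le2q^2+2\bar\omega^2\le C\bar\omega(u+\bar\omega)+\tfrac3{16}u^2.$$

Thus $u^2\le Ck\log N/r$, which is also trivially true when $u=0$.

It remains to restore the sources in $J$. Since $0\preceq W^\circ-S_*^{-1}\preceq I$,

$$\|W^\circ-S_*^{-1}\|_F^2\le\operatorname{tr}(W^\circ-S_*^{-1})\le\operatorname{tr}M_J\le Cu^2.$$

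Hence $\|W-S_*^{-1}\|_F^2\le Ck\log N/r$. The hypothesis $r\ge C(k/m)\log N$ makes this at most $c_1m$. Lemma 1, now with $\gamma^\circ=\gamma^*$, gives

$$\varrho(\gamma,\gamma^*)^2\le|\Omega|+m^2\|\bar\delta\|_2^2\le Ck\log N/r.$$

None of the events used depends on the choice of stationary point, so (10) holds for all of them simultaneously. ∎
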